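# Minimax Shrinkage of Fixed Effects in Short and Long Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed effects that vary over time can be shrunk using a covariance matrix tuned by an unbiased risk estimate (URE). Kwon (2025) shows that this matches the oracle asymptotically when the number of periods $T$ is fixed, the effects and fourth moments are bounded, and the noise variances are bounded away from singularity. I prove a finite-sample oracle inequality that needs none of these conditions, together with matching lower bounds. With $J$ units, $T\ge2$ and Gaussian noise, the minimax regret in mean squared error has exact order $\min\{T,\,T^2\log(e+J/T)/J\}$. An average of two shrinkage estimators attains it, and the URE estimator itself is minimax for regret in root mean squared error. Without normality, the URE estimator matches the oracle whenever $T=o(J)$ and the standardized errors are independent with uniformly integrable squares. No estimator does so uniformly if $T\neq o(J)$. For fixed $T\ge 2$ and $q>2$ moments, the minimax regret has exact order $J^{2/q-1}$.

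## 1 Introduction

Empirical work on teachers, hospitals and neighborhoods often estimates several effects per unit, one for each period or outcome. These estimates are noisy and their precision varies across units. Kwon (2025), extending Xie, Kou and Brown (2012), shrinks the $T$-vector of estimates $y_j$ for unit $j$ to

$$\hat\theta_j(\mu,\Lambda)=\mu_j+\Lambda(\Lambda+\Sigma_j)^{-1}(y_j-\mu_j),$$

where $\Sigma_j$ is the variance of $y_j$. The hyperparameters $(\mu,\Lambda)$ minimize an unbiased estimate of the mean squared error (MSE). His main result, Theorem 3.1, implies that the resulting *URE estimator* is asymptotically as accurate as an oracle that minimizes the true loss.

That result gives no rate and holds $T$ fixed, although $\Lambda$ has about $T^2/2$ free entries. It also requires bounded effects, bounded fourth moments, a lower bound on the eigenvalues of the $\Sigma_j$, and a restriction on $\mu$. This paper removes these requirements and determines the cost of tuning $\Lambda$.

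The Gaussian case illustrates the results. Suppose the eigenvalues of the $\Sigma_j$ are at most one and $\mu$ has at most $T^2$ free parameters. Let $R^{\rm OL}$ be the oracle's MSE and put

$$\psi_{J,T}=\min\Big\{T,\ \frac{T^2}{J}\log\Big(e+\frac JT\Big)\Big\}.$$

For all values of the effects, the URE estimator and a simple averaged version of it satisfy

$$\sqrt{R(\theta,\hat\theta^{\rm URE})}\le\sqrt{R^{\rm OL}}+C\sqrt{\psi_{J,T}},\qquad R(\theta,\hat\theta^{\rm avg})\le R^{\rm OL}+C\psi_{J,T}.$$

For every $J$ and every $T\ge2$, no estimator improves either remainder by more than a constant factor. The upper bounds extend to arbitrary noise with finite variance, with a remainder determined by its tails.

Rates are known in several neighboring problems. For $T=1$, Ignatiadis and Wager (2019) obtain regret of order $J^{-1/2}$ with bounded effects and fourth moments. Ghosh, Ignatiadis, Koehler and Lee (2025) obtain fast rates for scalar effects, and for vector effects with a common noise variance. Kneip (1994) and Bellec and Yang (2020) treat ordered families of smoothers, and Bellec (2018) treats finite families of affine estimators. Barnhard (2026) proves oracle inequalities for selection and averaging under Gaussian noise and smoothness conditions. The family considered here is neither ordered nor finite, and its smoothness in $\Lambda$ degenerates as the $\Sigma_j$ approach singularity. To my knowledge, its minimax regret and the threshold $T=o(J)$ have not been determined before.

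The proof avoids smoothness altogether. The vector of shrinkage estimates solves a linear system whose coefficients are affine in the hyperparameters. Bézout's theorem then bounds the complexity of the family in terms of $J$ and $T$ alone.

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $s_k(A)$ is the $k$th largest singular value of $A$. $\mathcal S_T^+$ is the set of positive semidefinite $T\times T$ matrices, $P_U$ is the orthogonal projection on $U$, and $[m]=\{1,\dots,m\}$. Constants $C,c,c_1,c_2>0$ are absolute unless a subscript shows their dependence on $q$ or $T$.

## 2 URE estimators

### 2.1 Fixed effects and the means model

Let $\theta_j\in\mathbf R^T$ be the nonrandom effects of unit $j$, and let $y_j$ be their unshrunk estimates. Stack them as $\theta,y\in\mathbf R^n$, where $n=JT$.

**Assumption 2.1 (Independent sampling).** $y_j=\theta_j+\Gamma_jz_j$ for $j\in[J]$. The $z_j$ are independent with mean zero and variance $I_T$. Each $\Gamma_j$ is a nonrandom $T\times T$ matrix, and $\Sigma_j=\Gamma_j\Gamma_j'$ is known and positive definite.

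Write $\bar s=\max_js_1(\Sigma_j)$. A *block partition* is a partition of the coordinates of $z=(z_1',\dots,z_J')'$ into mutually independent subvectors $z_B$. The units always form one. If all the $z_{jt}$ are independent, so do the single coordinates.

### 2.2 Class of shrinkage estimators

Fix a linear subspace $\mathcal M_0\subset\mathbf R^n$ of dimension $k$. For $\alpha=(\mu,\Lambda)\in\mathcal M_0\times\mathcal S_T^+$, let

$$\hat\theta_j(\alpha)=y_j-\Sigma_j(\Lambda+\Sigma_j)^{-1}(y_j-\mu_j).$$

The hyperparameter space $\mathcal H$ is any nonempty subset of $\mathcal M_0\times\mathcal S_T^+$, and it may depend on the data. This covers Kwon's three classes, which shrink toward the grand mean, a common location, and a linear function of covariates. His bounds on the location and the coefficients may be imposed or dropped.

### 2.3 Risk estimate and URE estimators

The loss is $\ell(\theta,\hat\theta)=\|\hat\theta-\theta\|^2/J$ and the risk is $R(\theta,\hat\theta)=\mathbf E\,\ell(\theta,\hat\theta)$. Write $\ell(\alpha)=\ell(\theta,\hat\theta(\alpha))$. The benchmark is the oracle that sees the realized loss,

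$$R^{\rm OL}(\theta)=\mathbf E\inf_{\alpha\in\mathcal H}\ell(\alpha).$$

The risk estimate is

$$\mathrm{URE}(\alpha)=\frac1J\sum_{j=1}^J\Big(\operatorname{tr}\Sigma_j-2\operatorname{tr}\big((\Lambda+\Sigma_j)^{-1}\Sigma_j^2\big)+\|y_j-\hat\theta_j(\alpha)\|^2\Big).$$

Let $\hat\alpha$ minimize it over $\mathcal H$, and set $\hat\theta^{\rm URE}=\hat\theta(\hat\alpha)$.

For the second estimator, put $D(\alpha,\beta)=\|\hat\theta(\alpha)-\hat\theta(\beta)\|/\sqrt J$. Let $\hat\beta$ minimize $\mathrm{URE}(\beta)-\frac14D(\hat\alpha,\beta)^2$ over $\mathcal H$, and set

$$\hat\theta^{\rm avg}=\tfrac12\big(\hat\theta(\hat\alpha)+\hat\theta(\hat\beta)\big).$$

This adapts the star estimator of Audibert (2007) and the midpoint estimator of Kanade, Rebeschini and Vaškevičius (2022).

Both criteria are bounded below, but their minima need not be attained. I therefore allow each to be minimized up to an error $\tau=\bar s/J$. The selections and the oracle loss are assumed measurable.

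## 3 Optimality of the URE estimators

Let $\Delta(\alpha)=\ell(\alpha)-\mathrm{URE}(\alpha)$. Kwon shows that $\Delta$ converges to zero uniformly. This cannot hold for unrestricted effects, since $\Delta(0,0)$ contains the term $-2\theta'(y-\theta)/J$. I use instead a bound on the increments of $\Delta$:

$$|\Delta(\alpha)-\Delta(\beta)|\le6W D(\alpha,\beta)+4W^2\quad\text{for all }\alpha,\beta\in\mathcal M_0\times\mathcal S_T^+.\tag{1}$$

The following high-level lemma shows that this suffices.

**Lemma 3.1.** If (1) holds with some $W\ge0$, then

$$\sqrt{\ell(\theta,\hat\theta^{\rm URE})}\le\inf_{\mathcal H}\sqrt{\ell(\alpha)}+8W+\sqrt\tau,\qquad \ell(\theta,\hat\theta^{\rm avg})\le\inf_{\mathcal H}\ell(\alpha)+112W^2+\tau.$$

*Proof.* See Appendix A.1.

The size of $W$ depends on the number of hyperparameters and on the tails of the noise. Put

$$d=T^2+k,\qquad h=d\log(e+n/d).$$

Let $\Omega$ be any one of the following quantities that applies.

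- **(a)** If $z$ is Gaussian, $\Omega=\min\{n,h\}$.
- **(b)** For any block partition, $\Omega=\inf_{K\ge0}\big\{Kh+\sum_B\mathbf E(\|z_B\|^2-K)_+\big\}$.
- **(c)** For any $q>2$, $\Omega=C_q\,(d\log(eT))^{1-2/q}\big(\sum_j\mathbf E\|z_j\|^q\big)^{2/q}$, where $C_q\geq1$ is the constant obtained in Appendix A.3.

In each case $\Omega\ge1$.

**Proposition 3.1.** Under Assumption 2.1, for every $\theta$, inequality (1) holds almost surely with a random variable $W$ satisfying $\mathbf EW^2\le C\bar s\,\Omega/J$.

*Proof.* See Appendices A.2–A.4.

**Theorem 3.1 (Oracle inequalities).** Under Assumption 2.1, for all $J$, $T$, $\mathcal H$ and $\theta\in\mathbf R^n$,

1. $\sqrt{R(\theta,\hat\theta^{\rm URE})}\le\sqrt{R^{\rm OL}(\theta)}+C\sqrt{\bar s\,\Omega/J}$, and
2. $R(\theta,\hat\theta^{\rm avg})\le R^{\rm OL}(\theta)+C\bar s\,\Omega/J$.

*Proof.* Combine Lemma 3.1 and Proposition 3.1, using $\tau\le\bar s\,\Omega/J$ and, for part 1, Minkowski's inequality. ∎

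When $T$ grows, the natural scale is the MSE per effect, $R/T$.

**Corollary 3.1 (Asymptotic optimality).** Suppose Assumption 2.1 holds, $\bar s$ is bounded, and $\mathcal H$ contains $\{(\mu,\lambda I_T):\lambda>0\}$ for some possibly random $\mu$. Then, as $J\to\infty$,

$$\sup_{\theta\in\mathbf R^n}\frac1T\big(R(\theta,\hat\theta^{\rm URE})-R^{\rm OL}(\theta)\big)\to0$$

in each of the following cases:

1. $T$ and $k$ are fixed and the $\|z_j\|^2$ are uniformly integrable.
2. The $z_{jt}$ are independent, the $z_{jt}^2$ are uniformly integrable, $T=o(J)$ and $k=o(JT)$.

*Proof.* Letting $\lambda\to\infty$ gives $R^{\rm OL}\le\mathbf E\|y-\theta\|^2/J\le T\bar s$. By Theorem 3.1 it therefore suffices to show $\Omega/n\to0$. In both cases $d/n\to0$, so $h/n\to0$. Use (b), with units as blocks in case 1 and coordinates as blocks in case 2. Then

$$\Omega/n\le Kh/n+\sup_B\mathbf E(\|z_B\|^2-K)_+.$$

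Let $J\to\infty$ and then $K\to\infty$. ∎

**Example 3.1 (Teacher value-added).** Suppose $y_{jt}-\theta_{jt}$ is an average of $n_{jt}$ student errors, which are drawn independently from one distribution with mean zero and finite variance. The squared standardized averages have mean one and converge in law to $\chi^2_1$ as $n_{jt}\to\infty$, so they are uniformly integrable. Case 2 therefore applies for arbitrary class sizes and arbitrary effects. Kwon's conditions require both to be bounded.

**Remark 3.1 (Kwon's theorem).** His assumptions bound $\bar s$ and $\mathbf E\|z_j\|^4$, so they imply case 1. Proposition 3.1 also recovers his uniform convergence statement. Take $\beta=(0,\lambda I_T)$ in (1) and let $\lambda\to\infty$. Then $\hat\theta(\beta)\to y$, and $\Delta(\beta)$ tends to $J^{-1}\sum_j(\|y_j-\theta_j\|^2-\operatorname{tr}\Sigma_j)$, which is $O(J^{-1/2})$ in $L^1$. His eigenvalue bound and his restrictions on $\mu$ give $\mathbf E\sup_{\mathcal H}\|\hat\theta(\alpha)-y\|^2=O(J)$. Since $\mathbf EW^2=O(J^{-1/2})$ by (c), it follows that $\mathbf E\sup_{\mathcal H}|\Delta|=O(J^{-1/4})$.

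## 4 Lower bounds

The next result applies to all estimators, including those outside the shrinkage class. The estimator may depend on the variances and on the law of the noise.

**Theorem 4.1 (Minimax lower bounds).** Suppose $T\ge2$ and $\mathcal H\supset\{0\}\times\mathcal S_T^+$.

1. For every $J\ge1$ there are positive definite $\Sigma_1,\dots,\Sigma_J$ with $\bar s\le1$ such that, under Gaussian noise, every estimator $\hat\theta$ satisfies
$$\sup_\theta\Big(\sqrt{R(\theta,\hat\theta)}-\sqrt{R^{\rm OL}(\theta)}\Big)\ge c\sqrt{\psi_{J,T}}.$$
2. Fix $T$ and $q>2$. For all large $J$ there is a model satisfying Assumption 2.1, with $\bar s\le1$ and $\max_j\mathbf E\|z_j\|^q\le C_{q,T}$, in which this supremum is at least $cJ^{1/q-1/2}$ for every estimator.

*Proof.* See Appendix B.

If $\sqrt R-\sqrt{R^{\rm OL}}\ge x>0$, then $R-R^{\rm OL}\ge x^2$. Theorems 3.1 and 4.1 therefore give three sharp conclusions for $T\ge2$, $k\le T^2$ and $\bar s\le1$.

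- Under Gaussian noise, the minimax regret in MSE has order $\psi_{J,T}$, uniformly in $J$ and $T$.
- For fixed $T$ and $q$ bounded moments, it has order $J^{2/q-1}$. With four moments this is $J^{-1/2}$.
- The ratio $\psi_{J,T}/T$ tends to zero only if $T=o(J)$. No estimator can relax that condition in Corollary 3.1.

In the first two settings, $\hat\theta^{\rm avg}$ attains the minimax order for MSE and $\hat\theta^{\rm URE}$ attains it for root MSE.

The lower bounds use nearly singular variances, and I do not claim that the rates remain sharp under a fixed lower bound on the eigenvalues. With arbitrary dependence within units, $k\le T^2$ and $\mathbf E\|z_j\|^4=O(T^2)$, bound (c) gives optimality when $T^2\log T=o(J)$. I do not know whether that condition is necessary.

## Appendix A. Proof of the upper bounds

### A.1 Proof of Lemma 3.1

Fix $\omega\in\mathcal H$, and put $a=\sqrt{\ell(\hat\alpha)}$ and $b=\sqrt{\ell(\omega)}$. Since $D(\hat\alpha,\omega)\le a+b$, inequality (1) gives

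$$a^2\le b^2+6W(a+b)+4W^2+\tau.$$

Thus $(a-3W)^2\le(b+3W)^2+4W^2+\tau$, and so $a\le b+8W+\sqrt\tau$.

For the second claim, write $x=D(\hat\alpha,\hat\beta)$, $u=D(\hat\alpha,\omega)$ and $v=D(\hat\beta,\omega)$. Note that $6WD+4W^2\le D^2/12+112W^2$. The definitions of $\hat\alpha$ and $\hat\beta$ therefore give

$$\ell(\hat\alpha)-\ell(\omega)\le\frac{u^2}{12}+112W^2+\tau,\qquad \ell(\hat\beta)-\ell(\omega)\le\frac{x^2-u^2}4+\frac{v^2}{12}+112W^2+\tau.$$

By the parallelogram law, $\ell(\theta,\hat\theta^{\rm avg})=\frac12\ell(\hat\alpha)+\frac12\ell(\hat\beta)-x^2/4$. Using $v^2\le2x^2+2u^2$,

$$\ell(\theta,\hat\theta^{\rm avg})-\ell(\omega)\le112W^2+\tau-x^2/24.$$

Take the infimum over $\omega$ in both bounds. ∎

### A.2 Solution sets of linear systems

Say that a set $V$ of real vectors has *type* $(N,p)$, with $p\geq 1$, if

$$V\subset\{HM(x)^{-1}b(x):x\in\mathbf R^p,\ \det M(x)\ne0\}.$$

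Here $H$ is a fixed matrix, and the entries of the $N\times N$ matrix $M(x)$ and the vector $b(x)$ are affine in $x$.

I use two classical facts.

- **Bihomogeneous Bézout bound** (Morgan and Sommese, 1987). Consider $N+r$ polynomial equations in $(x,w)\in\mathbf C^r\times\mathbf C^N$. Suppose $N$ of them have degree at most one in each of $x$ and $w$, and the other $r$ are affine in $w$ alone. Then there are at most $\binom Nr$ isolated solutions.
- **Volumes of varieties** (Chirka, 1989, Chapter 3). Let $X$ be an irreducible complex affine variety of dimension $r\geq1$, and let $\kappa_r$ be the volume of the unit ball of $\mathbf C^r$. The $2r$-dimensional volume of $X$ in any ball of radius $t$ is at most $\deg(X)\kappa_rt^{2r}$. If the center of the ball lies on $X$, this volume is at least $\kappa_rt^{2r}$ (Lelong's inequality).

Counting separated points by such volumes is a known device; see Gromov (2003). Zhang and Kileel (2023) give related covering bounds for real varieties, which involve the ambient dimension.

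**Lemma A.1.** If $V$ has type $(N,p)$, then any $\epsilon$-separated subset of $V$ in the unit ball has at most $\binom{N+p}p(1+2/\epsilon)^{2p}$ points.

*Proof.* Extend $\varphi(x)=HM(x)^{-1}b(x)$ to complex $x$ with $\det M(x)\ne0$. The Zariski closure $X$ of its image is irreducible, of some dimension $r\le p$. If $r=0$, then $X$ is a point and the claim is trivial.

Otherwise, choose a point where the differential of $\varphi$ has rank $r$. Restrict $\varphi$ to an $r$-dimensional affine subspace through that point, chosen so that the restricted differential is injective there. The restricted image has dimension $r$, so it is still dense in $X$. Hence, outside a proper subvariety $X_0\subset X$, every point of $X$ has a finite and nonempty preimage under the restricted map.

A generic affine subspace $L$ of codimension $r$ misses $X_0$ and meets $X$ in $\deg X$ points. Consider the system

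$$M(x)w=b(x),\qquad Hw\in L,$$

in $(x,w)\in\mathbf C^r\times\mathbf C^N$. On the open set $\det M(x)\ne0$ it has finitely many solutions, and at least $\deg X$ of them. These solutions are isolated. The Bézout bound gives $\deg X\le\binom Nr\le\binom{N+p}p$.

Finally, the open balls of radius $\epsilon/2$ around the separated points are disjoint and lie in the ball of radius $1+\epsilon/2$. Comparing the volumes of $X$ in these balls bounds their number by $\deg(X)(1+2/\epsilon)^{2r}$. ∎

Write $w(\xi,V)=\sup_{v\in V\setminus\{0\}}|\xi'v|/\|v\|$, with the value zero if the index set is empty.

**Lemma A.2.** Suppose $V$ has type $(N,p)$ and $\mathbf Ee^{\xi'v}\le e^{K\|v\|^2/2}$ for all vectors $v$. Then

$$\mathbf E\,w(\xi,V)^2\le CKp\log(e+N/p).$$

*Proof.* The cone $\{tv:t\in\mathbf R,v\in V\}$ has type $(2N,p+1)$. To see this, append the equation $w^*-tw=0$ to $M(x)w=b(x)$ and output $Hw^*$. By Lemma A.1, the part of the cone in the unit ball has $\epsilon$-entropy at most

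$$Cp\log(e+N/p)+4p\log(1+2/\epsilon).$$

Apply the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) to the process $\xi'v$ on this set, and integrate the tail. ∎

### A.3 A decoupling lemma

The next step passes from linear to quadratic forms. For Gaussian noise, the identity behind it is that of the coupled bootstrap (Oliveira, Lei and Tibshirani, 2024). For other noise I combine it with symmetrization.

**Lemma A.3.** Let $(F_x,f_x)$ be a nonrandom family of $n\times n$ matrices and $n$-vectors, continuous in a Euclidean parameter $x$. For $u\in\mathbf R^n$ let $V(u)=\{F_xu+f_x\}_x$. Suppose that for every $u$ and every set $I$ of units, the restriction of $V(u)$ to the coordinates of $I$ has type $(4|I|T,2d)$. Then there is a random variable $W_0$ with $\mathbf EW_0^2\le C\Omega$ such that, for all $x$,

$$|z'(F_xz+f_x)-\operatorname{tr}F_x|\le W_0\big(\|F_xz+f_x\|+\|F_x\|\big).$$

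*Proof.* Let $\tilde z$ be an independent copy of $z$, and let $\tilde{\mathbf E}$ integrate over $\tilde z$ alone. Put $\xi=z-\tilde z$, $u=z+\tilde z$ and $v_x=F_xu+f_x$. Since $\tilde z$ has mean zero and identity variance,

$$\tilde{\mathbf E}\,\xi'v_x=z'(F_xz+f_x)-\operatorname{tr}F_x,\qquad \tilde{\mathbf E}\|v_x\|^2=\|F_xz+f_x\|^2+\|F_x\|^2.$$

By Cauchy–Schwarz, the claimed inequality holds with $W_0^2=\tilde{\mathbf E}\,w(\xi,V(u))^2$. It remains to show that $\mathbf E\,w(\xi,V(u))^2\le C\Omega$.

*Case (a).* Here $\xi\sim N(0,2I_n)$ is independent of $u$, so Lemma A.2 gives the bound $Ch$. The bound $2n$ follows from $w\le\|\xi\|$.

*Case (b).* Exchanging $z_B$ and $\tilde z_B$ preserves their joint law, leaves $u$ unchanged, and reverses the sign of $\xi_B$. Thus $\xi$ may be replaced by $\sigma\xi=(\sigma_B\xi_B)_B$, where the $\sigma_B$ are independent random signs.

Fix $K\ge0$ and let $\xi^\circ_B$ be the projection of $\xi_B$ on the ball of radius $2\sqrt K$. Then

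$$w(\sigma\xi,V(u))\le w(\sigma\xi^\circ,V(u))+\|\xi-\xi^\circ\|.$$

Conditionally on $(z,\tilde z)$, the vector $\sigma\xi^\circ$ satisfies the hypothesis of Lemma A.2 with constant $4K$. The first term therefore has second moment at most $CKh$. For the second term,

$$\|\xi_B-\xi^\circ_B\|^2\le(\|\xi_B\|^2-4K)_+\le2(\|z_B\|^2-K)_++2(\|\tilde z_B\|^2-K)_+.$$

Sum over blocks, take expectations, and minimize over $K$.

*Case (c).* Symmetrize as in case (b), with units as blocks, and condition on $(z,\tilde z)$. Put $\xi_*=(\sum_j\|\xi_j\|^q)^{1/q}$ and $m=\lceil d\log(eT)\rceil$. Rank the units by decreasing $\|\xi_j\|$. Let $I_0$ contain those with rank at most $m$, and for $l\ge1$ let $I_l$ contain those with rank in $(2^{l-1}m,2^lm]$.

Let $w_l$ be the value of $w$ when both arguments are restricted to $I_l$. Restriction does not increase $\|v\|$, so $w(\sigma\xi,V(u))\le\sum_lw_l$. Hölder's inequality gives $w_0\le m^{1/2-1/q}\xi_*$. For $l\geq1$ and $j\in I_l$ we have $\|\xi_j\|\le(2^{l-1}m)^{-1/q}\xi_*$. Lemma A.2 then gives

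$$\mathbf E_\sigma w_l^2\le C(2^{l-1}m)^{-2/q}\xi_*^2\,d\log(e+2^lmT/d)\le C\,l\,2^{-2l/q}m^{1-2/q}\xi_*^2.$$

The square roots of these bounds are summable in $l$. Hence $\mathbf E_\sigma w^2$ is at most $m^{1-2/q}\xi_*^2$ times a constant depending only on $q$. Finally, $\mathbf E\xi_*^2\le4(\sum_j\mathbf E\|z_j\|^q)^{2/q}$ by Jensen's inequality. ∎

### A.4 Proof of Proposition 3.1

By rescaling, assume $\bar s=1$. Let $\Sigma$ and $\Gamma$ be the block diagonal matrices with blocks $\Sigma_j$ and $\Gamma_j$. For $\alpha=(\mu_\alpha,\Lambda_\alpha)$ put $K_\alpha=(I_J\otimes\Lambda_\alpha+\Sigma)^{-1}$. Then

$$g:=\hat\theta(\alpha)-\hat\theta(\beta)=Az+\nu,$$

where

$$A=\Sigma(K_\beta-K_\alpha)\Gamma,\qquad \nu=\Sigma K_\beta(\theta-\mu_\beta)-\Sigma K_\alpha(\theta-\mu_\alpha).$$

We have $A=\Gamma(\Gamma'K_\beta\Gamma-\Gamma'K_\alpha\Gamma)$, and both matrices in parentheses lie between $0$ and $I_n$. Hence $s_1(A)\le1$, however close to singular $\Sigma$ is.

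With $\varepsilon=\Gamma z$, expanding the loss gives

$$J\Delta(\alpha)=\|\varepsilon\|^2-\operatorname{tr}\Sigma-2\varepsilon'\Sigma K_\alpha(y-\mu_\alpha)+2\operatorname{tr}(K_\alpha\Sigma^2).$$

Therefore

$$J(\Delta(\alpha)-\Delta(\beta))=2\big(z'\Gamma'g-\operatorname{tr}(\Gamma'A)\big).\tag{2}$$

I apply Lemma A.3 to the three families

$$(\Gamma'A,\Gamma'\nu),\qquad(A'A,A'\nu),\qquad(A'A,0),$$

indexed by $x=(\alpha,\beta)$, which has at most $2d$ coordinates. To check its hypothesis, fix $u$ and consider the block triangular system

$$K_\alpha^{-1}w_1=\Gamma u+\theta-\mu_\alpha,\qquad K_\beta^{-1}w_2=\Gamma u+\theta-\mu_\beta,$$

$$K_\alpha^{-1}w_3=\Sigma^2(w_2-w_1),\qquad K_\beta^{-1}w_4=\Sigma^2(w_2-w_1).$$

It is nonsingular, has $4n$ unknowns, and has coefficients affine in $x$. Its solution satisfies

$$\Gamma'(Au+\nu)=\Gamma'\Sigma(w_2-w_1),\qquad A'(Au+\nu)=\Gamma'(w_4-w_3).$$

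This covers the first two families. For the third, delete $\theta-\mu_\alpha$ and $\theta-\mu_\beta$ from the system. The system separates across units, so restricting it to $I$ leaves $4|I|T$ unknowns, as required.

Let $W_0$ be the largest of the three resulting random variables, so that $\mathbf EW_0^2\le C\Omega$. Write $\gamma=\|g\|$ and $\phi=\|A\|$. Since $s_1(\Gamma)\le1$ and $s_1(A)\le1$, for all $\alpha$ and $\beta$,

$$|z'\Gamma'g-\operatorname{tr}(\Gamma'A)|\le W_0(\gamma+\phi),\tag{3}$$

$$|(Az)'g-\phi^2|\le W_0(\gamma+\phi),\tag{4}$$

$$\big|\|Az\|^2-\phi^2\big|\le W_0(\|Az\|+\phi).\tag{5}$$

Inequality (5) gives $\|Az\|\le\phi+W_0$. Then (4) gives

$$\phi^2\le(\phi+W_0)\gamma+W_0(\gamma+\phi)\le\phi(\gamma+W_0)+\tfrac12(\gamma+W_0)^2,$$

so $\phi\le2(\gamma+W_0)$. Substituting this in (3) and using (2),

$$J|\Delta(\alpha)-\Delta(\beta)|\le6W_0\gamma+4W_0^2.$$

This is (1) with $W=W_0/\sqrt J$. ∎

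## Appendix B. Proof of Theorem 4.1

### B.1 Preliminaries

Each construction specifies a prior for $\theta$ and a design $(\Sigma_j)_j$. The design may be random and dependent on $\theta$, in which case the estimator observes it. Let $\mathsf B$ be the Bayes risk for the loss $\|\hat\theta-\theta\|^2$, and let $\mathsf O$ be the prior mean of $JR^{\rm OL}(\theta)$.

**Reduction to a Bayes problem.** Suppose $\mathsf B-\frac32\mathsf O\ge x>0$. The same inequality then holds conditionally on some realization of the design. For that design and any estimator, Minkowski's inequality under the conditional prior gives

$$\sup_\theta\big(\sqrt{JR}-\sqrt{JR^{\rm OL}}\big)\ge\sqrt{\mathsf B}-\sqrt{\mathsf O}\ge\big(1-\sqrt{2/3}\big)\sqrt x.\tag{6}$$

**The oracle.** Suppose every $\theta_j$ lies in a subspace $U\subset\mathbf R^T$, and let the columns of $Q$ be an orthonormal basis of $U$. As $\lambda\to\infty$,

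$$\hat\theta_j(0,\lambda QQ')=Q(\lambda^{-1}I+Q'\Sigma_j^{-1}Q)^{-1}Q'\Sigma_j^{-1}y_j$$

converges to the generalized least squares estimator on $U$, which is unbiased. Hence

$$JR^{\rm OL}(\theta)\le\sum_j\operatorname{tr}\big[(Q'\Sigma_j^{-1}Q)^{-1}\big].\tag{7}$$

**Unused units.** Each design has a small parameter $\eta\in(0,1)$, and $o(1)$ refers to $\eta\to0$ with everything else fixed. Units that a construction does not use receive $\theta_j=0$ and $\Sigma_j=\eta I_T$. They carry no information and add $o(1)$ to (7).

The following is a form of the second moment argument used, for example, by Banks et al. (2018).

**Lemma B.1.** Suppose $\|\theta\|^2=S$ under the prior $\Pi$, and the data have density $L_\theta$ with respect to a probability measure $P_0$. Let $\theta$ and $\tilde\theta$ be independent draws from $\Pi$. If

$$\mathbf E\big[\mathbf E_0(L_\theta L_{\tilde\theta})\,e^{\theta'\tilde\theta}\big]\le e^{S/2}/16,\tag{8}$$

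then the Bayes risk is at least $S/4$.

*Proof.* Let $L=\int L_\theta\,d\Pi$, and let $\theta^{(1)},\theta^{(2)}$ be independent posterior draws. The Bayes risk equals $\frac12\mathbf E\|\theta^{(1)}-\theta^{(2)}\|^2$. The data and the two draws have joint density $L_{\theta^{(1)}}L_{\theta^{(2)}}/L$ with respect to $P_0\times\Pi\times\Pi$.

The event $\{L<1/4\}$ has probability at most $1/4$. By (8) and Markov's inequality, so does the event $\{L\ge1/4,\ \theta^{(1)\prime}\theta^{(2)}>S/2\}$. Outside these two events, $\|\theta^{(1)}-\theta^{(2)}\|^2\ge S$. ∎

### B.2 Proof of part 1

Put $p=\lfloor T/2\rfloor$ and let $m_0$ be a sufficiently large absolute integer. Three constructions cover different ranges of $J/p$.

**Construction 1: all $J$.** Use $r=\min\{J,p\}$ units, with $\Sigma_j=I_T$ and independent $\theta_j\sim N(0,9I_T)$. Then $\mathsf B=0.9\,rT$. Taking $U$ to be the span of the $\theta_j$ in (7) gives $\mathsf O\le r^2+o(1)\le rT/2+o(1)$. For small $\eta$,

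$$\mathsf B-\tfrac32\mathsf O\ge rT/10\ge T\min\{J,T\}/30.$$

**Construction 2: $m\ge m_0$ and $mp^2\le J$.** Index the units by $j=(s,t,i)\in[p]\times[p]\times[m]$. With $e_1,\dots,e_T$ the standard basis, put

$$V_j=\operatorname{span}\big(\{e_t+i\,e_{p+s}\}\cup\{e_{p+s'}:s'\in[p],\,s'\ne s\}\big),\qquad\Sigma_j=P_{V_j}+\eta(I_T-P_{V_j}).$$

Draw a $p\times p$ matrix $X$ with independent entries uniform on $[m]$. Let $x_t=e_t+\sum_sX_{st}e_{p+s}$ and $U=\operatorname{span}(x_1,\dots,x_p)$. The intersection $U\cap V_j$ is the line through $x_t$ if $X_{st}=i$, and is $\{0\}$ otherwise. Set

$$\theta_j=a\,\mathbf 1\{X_{st}=i\}\,x_t/\|x_t\|,\qquad a^2=\tfrac12\log m,$$

so that $S=\|\theta\|^2=a^2p^2$. The $j$th term of (7) converges to $\dim(U\cap V_j)$, so $\mathsf O\le p^2+o(1)$.

Let $P_0$ be the law of $y$ at $\theta=0$. Since $\theta_j\in V_j$, we have $\mathbf E_0(L_\theta L_{\tilde\theta})=e^{\theta'\tilde\theta}$. Moreover, $\theta'\tilde\theta$ is at most $a^2$ times the number of entries in which $X$ and $\tilde X$ agree. The left side of (8) is therefore at most

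$$(1+e^{2a^2}/m)^{p^2}=2^{p^2}\le m^{p^2/4}/16=e^{S/2}/16.$$

Lemma B.1 gives $\mathsf B\ge S/4$. For small $\eta$,

$$\mathsf B-\tfrac32\mathsf O\ge S/8=p^2\log(m)/16.$$

**Construction 3: $m_0\le m\le\sqrt p$ and $mp\le J$.** Here the design is random. It hides the effects in the near kernel of a Gaussian matrix, as in the negatively spiked model of Bandeira, Kunisky and Wein (2020). Use $mp$ units and put

$$r=p-3,\qquad\rho=m^{-1/4},\qquad a^2=\frac{p\log m}{16m},\qquad S=mp\,a^2=\frac{p^2\log m}{16}.$$

Note that $p\ge m_0^2$ and $a^2\ge\sqrt p/16$.

*The prior and the design.* By Pajor (1998, Proposition 8), there is a family of at least $(c_1/\rho)^{p(T-p)}$ subspaces of $\mathbf R^T$, each of dimension $p$, with $\|P_U-P_{\tilde U}\|^2\ge2\rho^2p$ for distinct members. For large $m_0$, this number is at least $m^{p^2/8}=e^{2S}$.

Draw $U$ uniformly from the family. Given $U$, draw the $u_j$ independently and uniformly from its unit sphere, and set $\theta_j=au_j$. Given these, let the $G_j$ be independent $r\times T$ matrices with independent $N(0,I_T-(1-\eta^2)u_ju_j')$ rows. Set

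$$\Sigma_j=(I_T+\eta^{-1}G_j'G_j)^{-1}.$$

*The oracle.* On $U\cap u_j^\perp$, the matrix $G_j$ acts as a standard Gaussian $r\times(p-1)$ matrix. Its $r$th singular value $\varsigma$ is almost surely positive, and the law of $\varsigma$ does not depend on $\eta$. By interlacing, the $r$ largest eigenvalues of $Q'G_j'G_jQ$ are at least $\varsigma^2$. The $j$th term of (7) is therefore at most $3+r/(1+\varsigma^2/\eta)$. By dominated convergence, $\mathsf O\le3mp+o(1)=3S/a^2+o(1)$.

*Reducing the data.* Let $\zeta_j$ and $\zeta_j^*$ be independent standard Gaussian vectors, and put

$$Y_j=\theta_j+\zeta_j,\qquad Y_j^*=\eta^{-1/2}G_j\theta_j+\zeta_j^*.$$

Given $(\theta,G)$, the vector $\Sigma_j(Y_j+\eta^{-1/2}G_j'Y_j^*)$ has law $N(\theta_j,\Sigma_j)$. Hence $\mathsf B$ is at least the Bayes risk based on $(G,Y,Y^*)$.

Now $\eta^{-1/2}G_j\theta_j\sim N(0,a^2\eta I_r)$. Replacing $Y^*$ by $\zeta^*$ thus changes the joint law of $\theta$ and the data by $o(1)$ in total variation. Bayes estimators take values in the ball of radius $\sqrt S$, where the loss is bounded. So $\mathsf B$ is at least the Bayes risk based on $(G,Y)$, less $o(1)$.

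*The second moment.* Let $P_0$ make all entries of $(G,Y)$ independent and standard Gaussian. For the densities of $N(0,I+A_1)$ and $N(0,I+A_2)$ relative to $N(0,I)$, with $-I<A_1,A_2\le0$, the expectation of their product is $\det(I-A_1A_2)^{-1/2}$. Hence, with $t_j=u_j'\tilde u_j$,

$$\mathbf E_0(L_\theta L_{\tilde\theta})\,e^{\theta'\tilde\theta}=\prod_j\big(1-(1-\eta^2)^2t_j^2\big)^{-r/2}e^{2a^2t_j}.$$

The left side of (8) is therefore at most $\mathbf E\,\Psi(U,\tilde U)^{mp}$, where

$$\Psi(U,\tilde U)=\mathbf E\big[(1-t_1^2)^{-r/2}e^{2a^2t_1}\,\big|\,U,\tilde U\big].$$

Condition also on $u_1$, and let $\delta$ be its distance from $\tilde U$. Then $t_1$ is distributed as $\sqrt{1-\delta^2}\,v$, where $v$ is one coordinate of a uniform point on the unit sphere of $\mathbf R^p$. The density of $v$ on $[-1,1]$ is at most $\frac12\sqrt p\,(1-v^2)^{r/2}$. Also,

$$\frac{1-v^2}{1-(1-\delta^2)v^2}\le1-\delta^2v^2\le e^{-\delta^2v^2}.$$

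The conditional expectation given $u_1$ is thus at most

$$\sqrt p\max_{0\le v\le1}\exp\big(2a^2v-r\delta^2v^2/2\big)\le\sqrt p\,\exp\Big(\min\Big\{2a^2,\frac{2a^4}{r\delta^2}\Big\}\Big).\tag{9}$$

Suppose $U\ne\tilde U$. Then $\delta$ is a 1-Lipschitz function of $u_1$ with

$$\mathbf E\delta^2=\|P_U-P_{\tilde U}\|^2/(2p)\ge\rho^2.$$

Concentration on the sphere (Vershynin, 2018, Theorem 5.1.4, centered at the $L^2$ norm) gives $P(\delta<\rho/2)\le2e^{-c_2p\rho^2}$. For large $m_0$,

$$2a^2\le c_2p\rho^2,\qquad\frac{8a^4}{r\rho^2}\le\frac{a^2\log m}{\sqrt m}\le\frac{a^2}8,\qquad3\sqrt p\le e^{a^2/8}.$$

It follows from (9) that $\Psi\le\sqrt p\,(e^{a^2/8}+2)\le e^{a^2/4}$.

The event $U=\tilde U$ has probability at most $e^{-2S}$, and on it (9) gives $\Psi\le\sqrt p\,e^{2a^2}\le e^{9a^2/4}$. Altogether,

$$\mathbf E\,\Psi^{mp}\le e^{S/4}+e^{-2S}e^{9S/4}=2e^{S/4}\le e^{S/2}/16.$$

Lemma B.1 gives $\mathsf B\ge S/4-o(1)$. For small $\eta$,

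$$\mathsf B-\tfrac32\mathsf O\ge S/8=p^2\log(m)/128.$$

**Combining the constructions.** Let $x=J/p$.

- If $x<m_0^4$, use Construction 1.
- If $m_0^4\le x<p^2$, use Construction 3 with $m=\lfloor x^{1/4}\rfloor$.
- If $x\ge\max\{m_0^4,p^2\}$, use Construction 2 with $m=\lfloor x^{1/2}\rfloor$.

In every case $\mathsf B-\frac32\mathsf O\ge cJ\psi_{J,T}$, and (6) completes the proof. ∎

### B.3 Proof of part 2

Choose pairwise nonparallel unit vectors $v_1,\dots,v_J\in\mathbf R^T$. Put $\Sigma_j=v_jv_j'+\eta(I_T-v_jv_j')$, $\Gamma_j=\Sigma_j^{1/2}$ and $a=J^{1/q}$.

Let the $\zeta_j$ be independent with a common symmetric law. This law has mass $1/2$ at zero and mass $1/(2J)$ at each of $\pm a$. The remaining mass is at $\pm a_0$, where $a_0$ is chosen to make the variance one. Then $a_0^2\to2$ as $J\to\infty$, so $\mathbf E|\zeta_j|^q$ is bounded. Set

$$z_j=\zeta_jv_j+(I_T-v_jv_j')g_j,$$

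with independent standard Gaussian vectors $g_j$. Assumption 2.1 and the moment bound both hold.

Draw $i$ uniformly from $[J]$ and set $\theta_j=a\,\mathbf 1\{j=i\}\,v_j$. Taking $U=\operatorname{span}(v_i)$ in (7) gives $\mathsf O\le1+o(1)$.

The variables $v_j'y_j=a\mathbf 1\{j=i\}+\zeta_j$ are sufficient for $i$. By symmetry, two indices with the same observed value have the same posterior probability. Consider the event that $\zeta_i=0$ and $\zeta_j=a$ for some $j\ne i$. For large $J$, its probability is

$$\tfrac12\Big(1-\big(1-\tfrac1{2J}\big)^{J-1}\Big)\ge\tfrac16.$$

On this event, the true index has posterior probability at most $1/2$. If $\tilde i$ is an independent posterior draw, then $\mathsf B=a^2P(\tilde i\ne i)\ge a^2/12$. Hence $\mathsf B-\frac32\mathsf O\ge J^{2/q}/20$ for large $J$ and small $\eta$, and (6) completes the proof. ∎
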